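\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\pr}{\mathfrak{p}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\pol}{pol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{var}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{The exact price of invariance in linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the smallest risk attainable in sparse linear regression by a method whose
fitted values do not depend on how the design matrix is coded. Suppose that the
predictors are iid with standardized Fisher information $J$, that the
signal-to-noise ratio is $\omega$, and that $p\to\infty$ with $p/n\to0$. Then the
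optimal risk is asymptotically $\omega/(\omega+J-1/J)$ times that of least squares.
For the larger class of rotation invariant methods, the factor is
$\omega/(\omega+2J-2)$. Both lower bounds hold at every coefficient vector. Both are
attained, without knowledge of the predictor distribution or the parameters, by
fitted value shrinkage toward a submodel that is selected invariantly. For
independent categorical predictors with interactions, we show that an invariant
method attains the usual sparse rate whenever $p/n$ stays below one.
\end{abstract}

\section{Introduction}
Consider the linear regression model
\begin{equation}\label{model}
Y=X\beta+\varepsilon ,
\end{equation}
where $X=(1_n,Z)\in\RR^{n\times p}$; the random matrix $Z$ holds the values of
$d=p-1$ predictors; $\beta=(\beta_0,b')'$; and $\varepsilon\sim N(0,\sigma^2I_n)$ is
independent of $X$. We estimate $\mu=X\beta$ and use the same-$X$ risk
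$R(\hat\mu)=\EE\|\hat\mu-\mu\|^2$, averaged over both $X$ and $\varepsilon$. Write
$P_X$ for the projection onto the column space $\col(X)$ and $P_1$ for the projection
onto $1_n$. When $X$ has full column rank, least squares has risk $p\sigma^2$.

Call $\hat\mu$ \emph{linearly invariant} if $\hat\mu(XT,Y)=\hat\mu(X,Y)$ for every
invertible $T$ that leaves the intercept column in place. Call it \emph{rotation
invariant} if it is unchanged when $Z$ is replaced by $ZO$ with $O$ orthogonal. The
second class is larger. It contains ridge regression without standardization, but not
the lasso.

Ham and Rothman (2023) argued that a fit should be linearly invariant, particularly
when there are categorical predictors and interactions. They studied fitted value
shrinkage, $\gamma P_XY+(1-\gamma)P_1Y$, which has this property. In their
experiments the lasso is far better than their method in a coding that makes $b$
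sparse, and it is worse after the predictors are randomly rotated. Is the first gap
the unavoidable price of invariance, or could a better invariant method close it?
One expects it to be unavoidable, since any nonzero $b$ is sparse in one coding and
dense in another.

We show that the answer depends on the distribution of the predictors, and we find it
exactly. Let the entries of $Z$ be iid with variance one and Fisher information
$J\in[1,\infty]$, and let $\|b\|^2/\sigma^2\to\omega$. If $p\to\infty$, $p/n\to0$,
and $b$ has $o(p)$ nonzero entries, then the smallest limiting value of
$R(\hat\mu)/(p\sigma^2)$ is
\begin{equation}\label{price}
\gamma_{\rm lin}=\frac{\omega}{\omega+J-1/J}
\qquad\text{or}\qquad
\gamma_{\rm rot}=\frac{\omega}{\omega+2J-2},
\end{equation}
according to whether $\hat\mu$ must be linearly invariant or rotation invariant.
Without invariance, subset selection makes this limit zero. For fitted value
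shrinkage with its oracle weight, the limit is one.

Thus fitted value shrinkage is first-order optimal among invariant methods here if
and only if the predictors are Gaussian. For every other distribution it becomes
optimal once the intercept-only target is replaced by a suitable submodel. We also
treat $p$ proportional to $n$. In that regime one active predictor with a smooth
density forces a risk of order $p$, while factorial models with interactions admit an
invariant estimator with the sparse rate.

\section{An invariant shrinkage method that adapts to sparsity}
\subsection{Method description}\label{method}
A linear combination of independent predictors is closer to Gaussian than the
predictors themselves. So the columns of $Z$ can be located approximately inside
$\col(X)$, whatever basis is supplied. We build submodels from these approximate
columns and shrink toward the best one.

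Let $V$ be the set of vectors in $\col(X)$ orthogonal to $1_n$, and let
$Z_c=(I-P_1)Z$. Scalar functions act entrywise. For a matrix with reduced singular
value decomposition $A=UDW'$, let $\pol(A)=UW'$ and $A^-=WD^{-1}U'$. Let $\hat F_v$ be
the empirical distribution of the entries of a vector $v$, and let $d_L$ be the
L\'evy metric.

Fix a countable set $\Psi$ of smooth compactly supported functions that is dense in
$C_c^1(\RR)$ for the norm $\|\psi\|_\infty+\|\psi'\|_\infty$ and contains the odd part
of each of its members. A \emph{probe} is a triple $\pr=(\psi,G,\eta)$, where
$\psi\in\Psi$; $G$ is a distribution with finitely many rational atoms and rational
weights; and $\eta>0$ is rational. Define
\[
\mathcal C(V,\pr)=\{v\in V:\ \|v\|^2=n,\ \ P_V\psi(v)\in\RR v,\ \
d_L(\hat F_v,G)<\eta\}.
\]
These are the stationary points of a projection index that have roughly the shape
$G$. Form $\mathcal C_+(V,\pr)$ by deleting the lexicographically smaller member of
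each pair $\pm v$ in this set.

Enumerate the triples $(\pr,\pr^*,\theta)$ of two probes and a rational
$\theta\in[0,1/2]$. For each $r\le p$, carry out the following steps with the $r$th
triple.
\begin{enumerate}
\item If $\mathcal C_+(V,\pr)$ does not have exactly $d$ elements, skip this triple.
Otherwise, let its elements be the columns of $\hat V=(v_1,\dots,v_d)$.
\item Partially orthogonalize them:
\begin{equation}\label{zlin}
\hat Z=(\hat z_1,\dots,\hat z_d)=(1-2\theta)\hat V+2\theta\sqrt n\,\pol(\hat V).
\end{equation}
\item Add one vector $\hat z_0$, which is used only for asymmetric predictors. Let
$Dv$ be the centered vector of the $n^*=\lfloor n/2\rfloor$ differences
$(v_{(2i-1)}-v_{(2i)})/\sqrt2$ of consecutive entries of $v$. Define
$\mathcal C^*=\mathcal C_+(DV,\pr^*)$ with $n^*$ in place of $n$. If $D$ is injective
on $V$ and $|\mathcal C^*|=d$, let $\tilde v_j$ be the point of
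$\{v\in V:\pm Dv\in\mathcal C^*\}$ nearest to $v_j$, and set
$\hat z_0=\sum_j(\tilde v_j-\hat z_j)$. Otherwise set $\hat z_0=0$.
\item For each choice of $k$ vectors among $\hat z_0,\dots,\hat z_d$, list the
submodel $M$ that they span together with $1_n$. Give it the weight
$\ell(M)=r+1+k+\log\binom{d+1}{k}$.
\end{enumerate}
Also list the intercept-only model, with weight one. Then $\dim M\le\ell(M)$ and
$\sum_Me^{-\ell(M)}\le1$. Let $\hat\sigma^2=\|Y-P_XY\|^2/(n-\rank X)$, and let
$(\hat M,\hat\gamma)$ minimize
\begin{equation}\label{crit}
{\rm crit}(M,\gamma)=(1-\gamma)^2\|P_XY-P_MY\|^2+(2\gamma-1)p\hat\sigma^2
+11\hat\sigma^2\sqrt{p\,\ell(M)}
\end{equation}
over the list and over $\gamma\in[0,1]$. Our estimator is
\begin{equation}\label{est}
\hat\mu_{\rm lin}=\hat\gamma P_XY+(1-\hat\gamma)P_{\hat M}Y,\qquad
\hat\gamma=\Big(1-\frac{p\hat\sigma^2}{\|P_XY-P_{\hat M}Y\|^2}\Big)_+ .
\end{equation}
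Ties between vectors or projection matrices are broken lexicographically. The sets
$\mathcal C$ are $\sigma$-compact sections of Borel sets, so these choices are
measurable. The construction uses $X$ only through $\col(X)$, so $\hat\mu_{\rm lin}$ is
linearly invariant.

We define $\hat\mu_{\rm rot}$ in the same way, with \eqref{zlin} replaced by
\begin{equation}\label{zrot}
\hat Z=Z_c\pol(Z_c^-\hat V).
\end{equation}
It is rotation invariant because $\pol(O'A)=O'\pol(A)$ for orthogonal $O$.

\subsection{Related work}
Shrinking fitted values by a factor based on the $F$ statistic was studied by Copas
(1997). Ham and Rothman (2023) emphasized its invariance and allowed a prespecified
submodel as the target. Our weights for submodels follow Birg\'e and Massart (2001).

Earlier sharp lower bounds for invariant methods use predictors with a rotationally
symmetric distribution, possibly after whitening. This reduces the problem to
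estimating a normal mean of known length (Marchand, 1993). Dicker (2013) found the
optimal linearly equivariant prediction risk for Gaussian predictors. Ng (2004)
showed that rotation invariant learners cannot exploit sparsity in the worst case.
Warmuth et al.\ (2024) proved a lower bound for noisy regression with $n>p$ and noted
that rotational symmetry is essential to their argument. Ghosh et al.\ (2026) gave an
analogue for logistic regression with Gaussian predictors. Our lower bound needs no
such symmetry. It uses integration by parts along the orbits of the group, in the
spirit of the van Trees inequality (Gill and Levit, 1995).

Recovering independent variables from linear mixtures is independent component
analysis (Comon, 1994), and Step 1 uses the one-unit estimating equation of
Hyv\"arinen (1999). In fixed dimension, $1/(J-1/J)$ is the known information bound for
that problem (Tichavsk\'y et al., 2006), and it can be attained adaptively under
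regularity conditions (Chen and Bickel, 2006). In growing dimension, Auddy and Yuan
(2023) found the minimax rate $\sqrt{d/n}$, assuming nonzero excess kurtosis and more
than eight moments. Our result requires the sharp constant throughout the range
$d=o(n)$. We obtain it for every non-Gaussian distribution with four moments. To our
knowledge, neither formula in \eqref{price} was known for $J>1$.

Section \ref{secfac} is related to the theorem that the span of random sign vectors
typically contains no other sign vectors besides their negatives (Odlyzko, 1988; Kahn
et al., 1995). In a model with interactions the columns are dependent and other
binary vectors do occur. We bound their number.

\section{Theoretical properties of the method}
The Fisher information of a distribution is $\int f'^2/f$ if it has an absolutely
continuous density $f$, and is infinite otherwise. For variance one it is at least
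one, with equality only in the Gaussian case.

\medskip\noindent\textbf{Condition A.} The entries of $Z$ are iid from a fixed
distribution $F$ with mean zero, variance one, finite fourth moment, and Fisher
information $J\in[1,\infty]$. The error variance is fixed. As $n\to\infty$, we have
$p\to\infty$, $p/n\to0$, and $\|b\|^2/\sigma^2\to\omega\in(0,\infty)$.

\subsection{A lower bound for all invariant methods}
\begin{prop}\label{lower}
Assume Condition A. Every sequence of linearly invariant estimators satisfies
$\liminf R(\hat\mu)/(p\sigma^2)\ge\gamma_{\rm lin}$. Every sequence of rotation
invariant estimators satisfies $\liminf R(\hat\mu)/(p\sigma^2)\ge\gamma_{\rm rot}$.
\end{prop}
\noindent
Section \ref{pflower} contains the proof. No supremum over $\beta$ is taken. The
bounds hold when $b$ has a single nonzero entry, and the estimator may be tailored to
$F$, $\beta$, and $\sigma$. The first bound also covers correlated predictors $ZA$ for
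any invertible $A$, with $\omega$ the signal-to-noise ratio.

\begin{remark}
The bounds extend to randomized methods that are invariant in distribution, because
averaging over the randomization preserves invariance and cannot increase the risk.
They also extend to prediction at a new point. Given an invariant prediction rule and
$n+1$ subjects, predict each subject from the other $n$. This is an invariant
estimator whose risk is $n+1$ times the excess prediction error of the rule. So every
rotation invariant rule, linear or not, has excess prediction error at least
$\{\gamma_{\rm rot}+o(1)\}p\sigma^2/n$. This includes the neural networks trained by
gradient descent that are considered by Warmuth et al.\ (2024).
\end{remark}

\subsection{Attainment of the bound}
\begin{prop}\label{upper}
Assume Condition A, and suppose that $b$ has $o(p)$ nonzero entries. Then
\[
\frac{R(\hat\mu_{\rm lin})}{p\sigma^2}\to\gamma_{\rm lin},\qquad
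\frac{R(\hat\mu_{\rm rot})}{p\sigma^2}\to\gamma_{\rm rot}.
\]
\end{prop}
\noindent
Section \ref{pfupper} contains the proof. Neither estimator uses $F$, $\beta$,
$\sigma$, or the sparsity level.

The constant has a simple reading. When $J>1$, a small invariant submodel can come
within squared distance about $\delta^2=p\|b\|^2/(J-1/J)$ of $\mu$. The oracle weight
of Ham and Rothman (2023) for such a target is about
$\delta^2/(\delta^2+p\sigma^2)$, which tends to $\gamma_{\rm lin}$, and the resulting
risk is about this weight times $p\sigma^2$. For the intercept-only target,
$\delta^2$ is about $n\|b\|^2$, so the weight tends to one.

Two consequences follow. First, an invariant method can beat least squares by an
unbounded factor if and only if $J=\infty$. Second,
$\gamma_{\rm rot}\le\gamma_{\rm lin}\le2\gamma_{\rm rot}$. So a practitioner who
accepts the rotation invariance of ridge regression loses at most a factor of two in
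optimal risk by requiring full linear invariance. Table \ref{tab} gives examples.

\begin{table}[h]
\centering
\begin{tabular}{|l||c|c|c|}
\hline
Predictor distribution & $J$ & $\gamma_{\rm lin}$ & $\gamma_{\rm rot}$\\
\hline
Gaussian & $1$ & $1$ & $1$\\
Logistic & $\pi^2/9$ & $0.844$ & $0.838$\\
Student $t_5$ & $5/4$ & $0.690$ & $0.667$\\
Laplace & $2$ & $0.400$ & $0.333$\\
Uniform, exponential, or binary & $\infty$ & $0$ & $0$\\
\hline
\end{tabular}
\caption{Optimal invariant risk relative to least squares when $\omega=1$.}
\label{tab}
\end{table}

\section{Invariance in high dimensions}
\subsection{Numerical predictors}
The next bound holds for all $n$ and $p$, and it allows dependent predictors. Let $H$
be a set of predictors, let $X_0$ be $X$ with those columns deleted, and put
$\omega_H=\sum_{j\in H}b_j^2/\sigma^2$.

\begin{prop}\label{finite}
Suppose that, given $X_0$, the entries $Z_{ij}$ with $j\in H$ are independent and have
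finite variances. Suppose that each of their conditional distributions is a mixture
that gives weight at least $1-\alpha$ to a density with Fisher information at most
$J_0$. Then every linearly invariant estimator satisfies
\[
R(\hat\mu)\ge\frac{\omega_H}{\omega_H+J_0}\,\sigma^2\,\{\EE\rank(X_0)-\alpha n\}.
\]
\end{prop}
\noindent
Section \ref{pffinite} contains the proof. Taking $|H|=1$ and $\alpha=0$ shows that one
smooth predictor with a fixed nonzero coefficient forces a risk proportional to the
rank of the rest of the design, whatever the other predictors are.

The benefit of $J=\infty$ also disappears for continuous predictors once $p/n$ is
bounded away from zero. A piecewise continuous density is almost everywhere an
increasing limit of squares of compactly supported Lipschitz functions, and these
have finite Fisher information. So for iid entries with such a density, $\alpha$ can
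be taken arbitrarily small. Letting $H$ be the half of the predictors with the largest
$|b_j|$ gives a risk of order at least $n\sigma^2$ whenever $\|b\|/\sigma$ is bounded
away from zero.

\subsection{Categorical predictors and their interactions}\label{secfac}
Suppose that each subject has $m$ independent factors $w=(w_1,\dots,w_m)$ and that the
subjects are iid. Each factor has at least two levels, and each level has probability
at least $\pi_0>0$. Let $\mathcal P_k$ be the span of the functions of at most $k$
factors, let $p=\dim\mathcal P_k$, and let $X$ be any coding of this model. Define
\[
\mathcal B=\col(X)\cap\{0,1\}^n .
\]
This set does not depend on the coding, and it contains the columns of every dummy
coding. Give a submodel spanned by $j\ge1$ elements of $\mathcal B$ the weight
$\ell(M)=j\log(e|\mathcal B|)$, and give the full model the weight $p$. Let
$\hat\mu_{\rm cat}=P_{\hat M}Y$, where $\hat M$ minimizes
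$\|P_XY-P_MY\|^2+24\hat\sigma^2\ell(M)$. This estimator is linearly invariant.

\begin{prop}\label{factorial}
Fix $k\ge1$, $\pi_0>0$, and $\kappa<1$. There are constants $C,c>0$ such that the
following holds when $m$ is large enough and $p\le\kappa n$. With probability at least
$1-e^{-cn}$, we have $|\mathcal B|\le p^C$. If the regression function is a constant
plus $s\ge1$ terms, each depending on at most $k$ factors, then
\[
R(\hat\mu_{\rm cat})\le C\sigma^2s\log p .
\]
\end{prop}
\noindent
Section \ref{pffactorial} contains the proof. A subspace of dimension $p$ can contain
$2^p$ binary vectors, so the polynomial bound on $|\mathcal B|$ is the main point. The
risk bound has the same form as the one for subset selection in a given coding. It
holds although Proposition \ref{finite} rules it out for smooth predictors of the
same dimension when $s\log p=o(p)$.

\section{Discussion}
Invariance conceals which basis of $\col(X)$ makes the regression sparse. The cost
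depends on how accurately that basis can be recovered from the column space. Gaussian
predictors reveal nothing about it, categorical predictors reveal nearly everything,
and \eqref{price} quantifies the cases in between. In the setting of Proposition
\ref{upper}, a convex combination of least squares and a submodel fit is always
enough to attain the optimum.

Our estimators use exhaustive searches. They determine what invariance permits and are
not proposed as practical algorithms. The computational lower bounds of Auddy and Yuan
(2023) suggest that fast versions may need $n$ of order $p^2$. We have not determined
the exact constant for non-Gaussian errors, for predictors with different
distributions, or for $p$ proportional to $n$.

\clearpage
\begin{center}\Large Supplementary material\end{center}
\appendix
\section{Technical details}
We write $z_j$ for the $j$th column of $Z$, $x$ for a generic row, and $z$ for a
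generic entry. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the
Frobenius norm.

Bai and Yin (1993) proved that, for iid standardized entries with a finite fourth
moment and $d/n\to y\in(0,1)$, the extreme eigenvalues of $Z'Z/n$ converge to
$(1\pm\sqrt y)^2$. Appending columns, using interlacing, and letting $y\downarrow0$
shows that under Condition A,
\begin{equation}\label{by}
\|\Delta\|\to_P0,\qquad\text{where }\Delta=Z'Z/n-I .
\end{equation}

\subsection{Proof of Proposition \ref{lower}}\label{pflower}
\begin{lemma}\label{parts}
Let $(W,Y)$ have a density $q(w,y)$ that is weakly differentiable in $w$, with
$\EE\|\nabla_w\log q\|^2<\infty$. Let $a(w)$ be an affine vector field with zero
divergence, and put $\partial=a(w)'\nabla_w$. Let $h(W,Y)$ and $l(W)$ be square
integrable, where $h(\cdot,y)$ is constant along the flow of $a$ and $l$ is affine.
Then for every compactly supported Lipschitz function $\phi(w)$,
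\[
\EE\{(l-h)(-\phi\,\partial\log q-\partial\phi)\}=\EE(\phi\,\partial l).
\]
If $a$ is constant, the identity also holds for $\phi\equiv1$.
\end{lemma}
\begin{proof}
Put $g=q\phi$. The left side is $-\int(l-h)\,\partial g$, and integration by parts
gives $-\int l\,\partial g=\int g\,\partial l$. It remains to show that
$\int h\,\partial g=0$. The flow $\Phi_t$ preserves Lebesgue measure, so for bounded
$h$ we have $\int h\,(g\circ\Phi_t)=\int hg$. Since $(g\circ\Phi_t-g)/t\to\partial g$ in
$L^1$, the claim follows in this case. Truncations of $h$ remain constant along the
flow, and $h\,\partial g$ is integrable by the Cauchy--Schwarz inequality. So
dominated convergence gives the general case. For the last statement, use $\phi(w/K)$
with $\phi(0)=1$ and let $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{lower}]
We may assume that $J<\infty$ and that the risk is finite. Put $c=1/J$ in the linearly
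invariant case and $c=1$ in the rotation invariant case. Then
$\mathcal I=(1+c^2)J-2c$ equals $J-1/J$ or $2J-2$, respectively.

The score $\rho=-f'/f$ satisfies $\EE\rho(z)=0$, $\EE z\rho(z)=1$, and
$\EE\rho(z)^2=J$. Let $q$ be the density of $(Z,Y)$. For $k\ne j$, define
\[
\partial_{kj}=\sum_iZ_{ik}\frac{\partial}{\partial Z_{ij}},\qquad
S_{kj}=-\partial_{kj}\log q=z_k'\{\rho(z_j)-b_j\varepsilon/\sigma^2\}.
\]
The flow of $\partial_{kj}$ adds a multiple of column $k$ to column $j$. The flow of
$\partial_{kj}-\partial_{jk}$ rotates these two columns. Both fields have zero
divergence.

Fix $\epsilon>0$. Let $\chi=\chi_0(\|Z\|/\sqrt n)$, where $\chi_0$ is one on
$[0,1+\epsilon]$, zero beyond $1+2\epsilon$, and linear in between. Put
$\Gamma_{kj}=\partial_{kj}\chi$ for $k\neq j$, set $S_{jj}=\Gamma_{jj}=0$, and let
$T=\chi S-\Gamma$. The matrix $\Gamma$ is the off-diagonal part of $Z'\nabla\chi$, and
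$\|\nabla\chi\|_F\le1/(\epsilon\sqrt n)$. Hence
$\|\Gamma\|_F\le(1+2\epsilon)/\epsilon$.

Apply Lemma \ref{parts} with $l=\mu_i$, $h=\hat\mu_i$, and
\[
\phi^i_{kj}=\chi\,(Z_{ik}b_j-c\,b_kZ_{ij}).
\]
In the linear case, use $\partial_{kj}$ for every ordered pair. In the rotation case,
use $\partial_{kj}-\partial_{jk}$ for every unordered pair, and note that
$\phi^i_{kj}=-\phi^i_{jk}$. In both cases, summing over the pairs and over $i$ gives
\begin{equation}\label{ident}
\EE\{(\mu-\hat\mu)'U\}
=\EE\Big\{\chi\sum_{k\ne j}\big(b_j^2\|z_k\|^2-c\,b_jb_kz_j'z_k\big)\Big\},
\end{equation}
where $U_i=\sum_{k\ne j}(\phi^i_{kj}S_{kj}-\partial_{kj}\phi^i_{kj})$. Because
$\partial_{kj}Z_{ij}=Z_{ik}$ and $\partial_{kj}Z_{ik}=0$,
\[
U=Z(T-cT')b+c(d-1)\chi Zb .
\]

By \eqref{by}, $\chi\|z_1\|^2/n\to_P1$. By symmetry and Fatou's lemma, the right side
of \eqref{ident} is at least
\begin{equation}\label{numer}
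(d-1)\|b\|^2\EE(\chi\|z_1\|^2)-\EE\|Zb\|^2\ge\{1-o(1)\}nd\|b\|^2 .
\end{equation}

The $k$th entry of $(S-cS')b$ is a sum of $n$ independent copies of the mean zero
variable
\[
\sum_{j\ne k}b_j\{x_k\rho(x_j)-c\,x_j\rho(x_k)\}
-\frac{\varepsilon_1}{\sigma^2}\Big(x_k\sum_{j\ne k}b_j^2-c\,b_k\sum_{j\ne k}b_jx_j\Big).
\]
The terms in braces are uncorrelated, and each has variance $\mathcal I$. The last
term is uncorrelated with them and has variance at most $\|b\|^4/\sigma^2$, because
$c\le1$. So $\EE\|(S-cS')b\|^2\le nd\|b\|^2(\mathcal I+\|b\|^2/\sigma^2)$. Since $T$
vanishes when $\|Z\|>(1+2\epsilon)\sqrt n$,
\[
(\EE\|U\|^2)^{1/2}\le(1+2\epsilon)\,n\sqrt d\,\|b\|\,(\mathcal I+\|b\|^2/\sigma^2)^{1/2}
+O(\sqrt n)+d\sqrt n\,\|b\| .
\]
The last two terms are $o(n\sqrt d)$. Applying the Cauchy--Schwarz inequality to
\eqref{ident} and using \eqref{numer}, we obtain
\[
R(\hat\mu)\ge\frac{1-o(1)}{(1+2\epsilon)^2}\cdot
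\frac{d\|b\|^2}{\mathcal I+\|b\|^2/\sigma^2}.
\]
Divide by $p\sigma^2$, let $n\to\infty$, and then let $\epsilon\downarrow0$.
\end{proof}

\subsection{Proof of Proposition \ref{upper}}\label{pfupper}
Condition A is assumed throughout this section. The first lemma reduces the problem
to finding one good submodel in the list. It applies to both estimators.

\begin{lemma}\label{select}
We have $\limsup R(\hat\mu)/(p\sigma^2)\le1$. Suppose further that $\Omega$ is an event
determined by $X$ with $\PP(\Omega)\to1$, and that on $\Omega$ the list contains a
submodel $M^*$, determined by $X$, with $\ell(M^*)=o(p)$ and
\[
\limsup\ \EE(1_\Omega\|\mu-P_{M^*}\mu\|^2)/(p\sigma^2)\le a<\infty .
\]
Then $\limsup R(\hat\mu)/(p\sigma^2)\le a/(a+1)$.
\end{lemma}
\begin{proof}
Take $\sigma=1$. With $Q=P_X-P_M$ and $t=1-\gamma$, the loss of the pair $(M,\gamma)$ is
\begin{equation}\label{loss}
\|P_X\varepsilon-tQY\|^2=t^2\|QY\|^2+(2\gamma-1)\|P_X\varepsilon\|^2
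-2t\,\varepsilon'Q\mu+2t\|P_M\varepsilon\|^2 .
\end{equation}
The matrix $X$ has rank $p$ with probability tending to one, so
$\|P_X\varepsilon\|^2/p\to_P1$. Also $\hat\sigma^2\to_P1$. Put $x_M=\ell(M)+\log p$. The
list depends only on $X$. So by Gaussian concentration, with probability at least
$1-3/p$, every listed $M$ satisfies
\[
|\varepsilon'Q\mu|\le\|Q\mu\|\sqrt{2x_M},\qquad
\|P_M\varepsilon\|\le(1+\sqrt2)\sqrt{x_M}.
\]
At the selected pair, \eqref{est} gives $t\|QY\|\le\sqrt p\,\hat\sigma$, and so
$t\|Q\mu\|\le\{2+o_P(1)\}\sqrt p$. Moreover
$\|P_M\varepsilon\|^2\le\|P_X\varepsilon\|\|P_M\varepsilon\|$. The last two terms of
\eqref{loss} are therefore at most $\{2+6\sqrt2+o_P(1)\}\sqrt{px_M}$ in total. Since
$2+6\sqrt2<11$, the loss $L$ of the estimator satisfies
\[
L\le{\rm crit}(\hat M,\hat\gamma)+o_P(p).
\]
In addition $\sqrt L\le\|P_X\varepsilon\|+\sqrt p\,\hat\sigma$, so $L/p$ is uniformly
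integrable. Comparing with the intercept-only model and $\gamma=1$ proves the first
claim.

For the second, put $\delta^2=1_\Omega\|\mu-P_{M^*}\mu\|^2=O_P(p)$. On $\Omega$ we have
$\|P_XY-P_{M^*}Y\|^2\le\delta^2+p+o_P(p)$. Comparing with $(M^*,\gamma)$ for a fixed
$\gamma$ gives $L\le(1-\gamma)^2\delta^2+\gamma^2p+o_P(p)$. The positive part of
$L/p-(1-\gamma)^2\delta^2/p-\gamma^2$ is at most $L/p$, so it tends to zero in mean.
Now take $\gamma=a/(a+1)$.
\end{proof}

\begin{lemma}\label{ulln}
Let $g$ be bounded and Lipschitz, and let $\xi$ be Lipschitz with $\EE\xi(z)=0$. Then
\[
\sup_{\|w\|\le2}\big\|n^{-1}Z'\diag\{g(Zw)\}\xi(Z)-\EE\{g(x'w)\,x\,\xi(x)'\}\big\|\to_P0 .
\]
\end{lemma}
\begin{proof}
Consider $a_1=x'w$, $a_2=x'u$, and $a_3=\xi(x)'v$, where $\|w\|\le2$ and
$\|u\|,\|v\|\le1$. Each of these classes has Rademacher complexity $O(\sqrt{d/n})$. By
the contraction principle (Ledoux and Talagrand, 1991), this order is preserved under
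composition with a fixed Lipschitz function. It is preserved under sums, and hence
under products of uniformly bounded classes, since $4st=(s+t)^2-(s-t)^2$. Write $[a]$
for $a$ truncated at $\pm K$. By symmetrization, the uniform law of large numbers
holds for $g(a_1)[a_2][a_3]$, $[a_2]^2$, and $[a_3]^2$. It holds for $a_2^2$ and $a_3^2$
by \eqref{by}, applied to $Z$ and to $\xi(Z)$.

For $a=a_2$ or $a_3$, we have $(a-[a])^2\le a^2-[a]^2\le a^4/K^2$ and $\EE a^4\le C$.
So the empirical and population $L^2$ norms of $a-[a]$ are uniformly at most
$C/K+o_P(1)$. Remove the truncation with the Cauchy--Schwarz inequality and let
$K\to\infty$.
\end{proof}

Let $F_w$ be the distribution of $x'w$. The next proof uses a Fourier metric of the
kind studied by Gabetta et al.\ (1995).

\begin{lemma}\label{polya}
Let $F$ be non-Gaussian. For each $\delta>0$ there is an $\eta>0$, independent of $d$,
with the following property. If $|\|w\|-1|\le2\eta$ and $d_L(F_w,F)\le2\eta$, then for
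some $j$ either $\|w-e_j\|\le\delta$, or $F$ is symmetric and $\|w+e_j\|\le\delta$.
\end{lemma}
\begin{proof}
For a distribution $G$ with characteristic function $\varphi_G$, let
$\zeta(G)=\sup_{t\ne0}|\varphi_G(t)-e^{-t^2/2}|/|t|^3$. Then $0<\zeta(F)<\infty$. For a
unit vector $w$, telescoping the product of characteristic functions gives
\[
\zeta(F_w)\le\zeta(F)\sum_j|w_j|^3\le\zeta(F)\max_j|w_j| .
\]
Take any sequence, in any dimensions, with $\|w\|\to1$ and $F_w\to F$ weakly. We may
normalize $w$. Since $\zeta$ is lower semicontinuous under weak convergence,
$\max_j|w_j|\to1$. If the dominant entry is negative along a subsequence, then $F_w$
converges there to the distribution of $-z$, and so $F$ is symmetric. Hence no
sequence of counterexamples with $\eta\to0$ exists.
\end{proof}

For $\psi\in\Psi$, put $A=\EE\psi'(z)$ and $B=\EE z\psi(z)$. When $A\ne B$, define
\[
\xi(t)=\frac{\psi(t)-\EE\psi(z)-Bt}{B-A},\qquad
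\tau=\EE\xi(z)^2=\frac{\var\psi(z)-B^2}{(A-B)^2},\qquad N=Z'\xi(Z)/n .
\]
Note that $\EE\xi(z)=\EE z\xi(z)=0$. Call $\psi$ \emph{usable} if $A\neq B$ and, in case
$F$ is symmetric, $\psi$ is odd.

\begin{lemma}\label{huber}
If $J>1$ and $t>1/(J-1)$, then some usable $\psi\in\Psi$ has $\tau<t$.
\end{lemma}
\begin{proof}
By Theorem 4.2 of Huber (1981), $J$ is the supremum of $A^2/\EE\psi(z)^2$ over
$\psi\in C_c^1$ with $\EE\psi(z)^2>0$, whether or not $J$ is finite. Suppose that
$t(A-B)^2\le\var\psi(z)-B^2$ for all $\psi\in C_c^1$. Then
\[
A^2\le(1+1/t)\{B^2+t(A-B)^2\}\le(1+1/t)\EE\psi(z)^2,
\]
which gives the contradiction $J\le1+1/t<J$. So some $\psi$ has
$0\le\var\psi(z)-B^2<t(A-B)^2$. By density we may take $\psi\in\Psi$. If $F$ is
symmetric, passing to the odd part preserves $A$ and $B$ and does not increase the
variance.
\end{proof}

Let $\bar z$ and $\bar\xi$ be the vectors of column means of $Z$ and $\xi(Z)$. Let
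$z_{c,j}$ be the $j$th column of $Z_c$, and put $S=Z_c'Z_c/n=I+\Delta-\bar z\bar z'$.
Lemma \ref{ulln} with $g=1$, \eqref{by}, and second moment calculations give
\begin{equation}\label{facts}
\begin{gathered}
\|\Delta\|+\|N\|=o_P(1),\qquad \|\Delta\|_F+\|N\|_F=O_P(d/\sqrt n),\\
\textstyle\sum_j(\Delta_{jj}^2+N_{jj}^2)+\|\bar z\|^2+\|\bar\xi\|^2=O_P(d/n).
\end{gathered}
\end{equation}

\begin{lemma}\label{expand}
Let $F$ be non-Gaussian and let $\psi$ be usable. There is a probe $\pr=(\psi,G,\eta)$
such that, with probability tending to one, $\mathcal C(V,\pr)$ equals
$\{v_1,\dots,v_d\}$ if $F$ is asymmetric and $\{\pm v_1,\dots,\pm v_d\}$ if $F$ is
symmetric, where
\[
\max_j\|v_j-z_{c,j}\|=o_P(\sqrt n),\qquad
\|(v_1,\dots,v_d)-Z_c(I+N)\|_F=o_P(d).
\]
\end{lemma}
\begin{proof}
All $o_P$ terms in this proof are uniform in $j$ and in the vectors that appear.

\emph{Local coordinates.} Let $s_j=\sqrt n\,z_{c,j}/\|z_{c,j}\|$. Then
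\begin{equation}\label{sj}
\max(\|s_j-z_j\|,\|s_j-z_{c,j}\|)\le\sqrt n\,(|\Delta_{jj}|+2|\bar z_j|).
\end{equation}
Let $P_j$ be the projection onto $V_j=V\cap s_j^\perp$. For $u\in V_j$ with
$\|u\|\le\sqrt n/2$, define
\[
v(u)=(1-\|u\|^2/n)^{1/2}s_j+u,\qquad
H_j(u)=P_j\psi(v(u))-\lambda(v(u))\,u,
\]
where $\lambda(v)=v'\psi(v)/n$. For $v=v(u)$, the vector $P_V\psi(v)-\lambda(v)v$ is
orthogonal to $v$, and its projection onto $V_j$ is $H_j(u)$. Since $v's_j>0$, it
follows that $P_V\psi(v)\in\RR v$ if and only if $H_j(u)=0$.

\emph{The derivative.} We claim that, as an operator on $V_j$,
\begin{equation}\label{jac}
\|\nabla H_j(u)+(B-A)I\|\le C\|u\|/\sqrt n+o_P(1).
\end{equation}
The function $t\psi(t)$ is bounded and Lipschitz, so $\|\nabla\lambda\|\le C/\sqrt n$.
Differentiating shows that $\nabla H_j(u)$ is within $C\|u\|/\sqrt n$ of
$P_j\diag\{\psi'(v)\}P_j-\lambda(v)I$. By Hoeffding's inequality and \eqref{sj},
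$|\lambda(v)-B|\le C\|u\|/\sqrt n+o_P(1)$.

Write $v=Z_cw$, so that $\|w\|=1+o_P(1)$ and $\|w-e_j\|\le3\|u\|/\sqrt n+o_P(1)$. Take
$h=Z_cy\in V_j$ with $\|y\|=1$. Then $\|h\|^2/n=1+o_P(1)$. Also $(Sy)_j=0$, so
$|y_j|\le\|S-I\|=o_P(1)$. Apply Lemma \ref{ulln} with $g=\psi'$ and the identity in
place of $\xi$. Centering contributes $o_P(1)$ because $\|\bar z\|=o_P(1)$. We obtain
\begin{align*}
h'\diag\{\psi'(v)\}h/n&=\EE\{\psi'(x'w)(x'y)^2\}+o_P(1)\\
&=\EE\{\psi'(x_j)(x'y)^2\}+O(\|w-e_j\|)+o_P(1),
\end{align*}
where the second line uses $\EE(x'y)^4\le C$. By independence, the last expectation is
$A+O(y_j^2)$. This proves \eqref{jac}.

\emph{The value at zero.} Put $h_j=H_j(0)/(B-A)$. Since $P_j$ annihilates $1_n$ and
$z_j$,
\[
h_j=P_V\xi(z_j)-s_js_j'\xi(z_j)/n+O(\|s_j-z_j\|).
\]
Here $P_V\xi(Z)=Z_cS^{-1}(N-\bar z\bar\xi')$, and the second term has norm
$\sqrt{n/S_{jj}}\,|N_{jj}-\bar z_j\bar\xi_j|$. So \eqref{facts} and \eqref{sj} give
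\begin{equation}\label{hj}
\max_j\|h_j\|=o_P(\sqrt n),\qquad\|(h_1,\dots,h_d)-Z_cN\|_F=o_P(d).
\end{equation}

\emph{The local solution.} By \eqref{jac}, there is a fixed $\delta\in(0,1/2)$ such
that, with probability tending to one, every map $u\mapsto u+H_j(u)/(B-A)$ has
Lipschitz constant at most $1/2$ on the ball $\|u\|\le\delta\sqrt n$. It sends $0$ to
$h_j$. By \eqref{hj} it maps the ball into itself, and so it has a unique fixed point
$u_j$ there, with $\|u_j\|\le2\|h_j\|$. On the ball of radius $2\|h_j\|$ its Lipschitz
constant is $o_P(1)$, so $\|u_j-h_j\|=o_P(1)\|h_j\|$. Put $v_j=v(u_j)$. Then
$\|v_j-s_j-u_j\|\le\|u_j\|^2/\sqrt n=o_P(1)\|h_j\|$. Together with \eqref{sj},
\eqref{hj}, and $\|Z_cN\|_F=O_P(d)$, this proves both bounds in the statement.

\emph{There are no other solutions.} Take a rational $\eta$ from Lemma \ref{polya} for
the tolerance $\delta/2$, and take $G$ with $d_L(G,F)<\eta/2$. Half-spaces in $\RR^d$
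have VC dimension $d+1=o(n)$, and $\|\bar z\|=o_P(1)$. Hence
\[
\sup_{\|w\|\le2}d_L(\hat F_{Z_cw},F_w)\to_P0 .
\]
So with probability tending to one, $\mathcal C(V,\pr)$ contains every $v_j$, and also
every $-v_j$ if $F$ is symmetric. Conversely, any $v=Z_cw$ in $\mathcal C(V,\pr)$ then
satisfies the hypotheses of Lemma \ref{polya}. Thus $v$, or $-v$ in the symmetric case,
is a stationary point within $\delta\sqrt n$ of some $s_j$. It has the form $v(u)$ with
$\|u\|\le\delta\sqrt n$, and uniqueness gives $u=u_j$.
\end{proof}

We also need a version of the perturbation bound of Li (1995).

\begin{lemma}\label{polar}
If $L$ has full column rank and smallest singular value $a$, then every $\hat L$ of the
same size satisfies $\|\pol(\hat L)-\pol(L)\|_F\le2\|\hat L-L\|_F/a$.
\end{lemma}
\begin{proof}
Put $O=\pol(L)$ and $\hat O=\pol(\hat L)$, and write $L=OH$ with $H\succeq aI$. We have
$\hat O'\hat O\preceq I$, and $\tr(O'\hat L)\le\tr(\hat O'\hat L)$ because the right side
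is the nuclear norm of $\hat L$. Therefore
\[
\tfrac a2\|\hat O-O\|_F^2\le\tfrac12\tr\{(\hat O-O)H(\hat O-O)'\}
\le\tr\{(O-\hat O)'L\}\le\tr\{(O-\hat O)'(L-\hat L)\}.
\]
The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{upper}]
By Proposition \ref{lower}, only the upper limits are needed. If $F$ is Gaussian, they
follow from the first claim of Lemma \ref{select}. Otherwise fix a usable $\psi$, its
probe from Lemma \ref{expand}, and a rational $\theta\in[0,1/2]$. For the analysis,
order and sign the columns of $\hat V$ as in that lemma. This applies the same signed
permutation to the columns of $\hat Z$. No signs change when $F$ is asymmetric, which
is the only case in which we use $\hat z_0$.

\emph{Total error.} Put $L=Z_c(I+N)$. By \eqref{facts},
$L'L/n=I+N+N'+\Delta+o_P(d/\sqrt n)$ in Frobenius norm, and $\|L'L/n-I\|=o_P(1)$.
Expanding the inverse square root gives, in Frobenius norm,
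\[
\sqrt n\pol(L)=Z_c\{I+N-\tfrac12(N+N'+\Delta)\}+o_P(d).
\]
In the same way, $\pol(I+N)=I+\frac12(N-N')+o_P(d/\sqrt n)$. Lemmas \ref{expand} and
\ref{polar} now show that $\|\hat Z-Z_c(I+K)\|_F=o_P(d)$, where
\[
K=N-\theta(N+N'+\Delta)\ \text{ for \eqref{zlin}},\qquad
K=\tfrac12(N-N')\ \text{ for \eqref{zrot}}.
\]
For $k\ne j$, the variables $N_{kj}$, $N_{jk}$, and $\Delta_{kj}$ have mean zero and
variances $\tau/n$, $\tau/n$, and $1/n$. They are uncorrelated because
$\EE z\xi(z)=0$. Hence $n\EE\|K\|_F^2=\nu d^2+O(d)$, where
\begin{equation}\label{nu}
\nu=\tau(1-\theta)^2+(\tau+1)\theta^2\ \text{ for \eqref{zlin}},\qquad
\nu=\tau/2\ \text{ for \eqref{zrot}}.
\end{equation}

\emph{Error in a fixed direction.} Put $E=\hat Z-Z_c$. Let $\Omega$ be the event that
$\|S-I\|\le0.1$; that $\mathcal C(V,\pr)$ has the form in Lemma \ref{expand} with
$\max_j\|v_j-z_{c,j}\|\le0.1\sqrt n$; and that
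$\|E\|_F\le(1+\epsilon_n)\sqrt n\|K\|_F+\epsilon_nd$. If $\epsilon_n\to0$ slowly enough,
then $\PP(\Omega)\to1$. On $\Omega$ the vectors $\pm z_{c,j}$ are at least
$1.3\sqrt n$ apart, so the labeling of the $v_j$ is unambiguous.

Permuting the columns of $Z$ preserves its distribution, the space $V$, and the event
$\Omega$. It permutes the columns of $E$ in the same way. So
$\Sigma=\EE(1_\Omega E'E)$ commutes with all permutation matrices and is a multiple of
the identity on $1_d^\perp$. Its trace is at most $\{\nu+o(1)\}d^2$. It follows that
\begin{equation}\label{dir}
\EE(1_\Omega\|Ey\|^2)\le\{\nu+o(1)\}\,d\,\|y\|^2\qquad\text{for all }y\perp1_d .
\end{equation}
If $F$ is symmetric, then $\xi$ is odd and the argument also applies to sign changes
of columns. In that case $\Sigma$ is a multiple of $I$, and \eqref{dir} holds for all
$y$.

\emph{A good submodel.} Let $b$ have $s=o(p)$ nonzero entries. Let $M^*$ be spanned by
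$1_n$, $\hat z_0$, and the $\hat z_j$ with $b_j\neq0$. The index $r$ of the triple used
here does not depend on $n$, so $\ell(M^*)=o(p)$. We claim that the hypothesis of
Lemma \ref{select} holds with $a=\nu\omega$. Note that $\mu-Z_cb$ is a multiple of
$1_n$. If $F$ is symmetric, the claim follows from $\hat Zb\in M^*$ and \eqref{dir},
for any choice of $\pr^*$.

Suppose that $F$ is asymmetric. The differenced predictors in Step 3 have iid entries
before centering. Their distribution is symmetric, and it is non-Gaussian by
Cram\'er's decomposition theorem. Choose $\pr^*$ for it by Lemmas \ref{huber} and
\ref{expand}. Apply the symmetric case of \eqref{dir} to this design, using
\eqref{zlin} with $\theta=0$ and $y=1_d$. We get an event $\Omega^*$ of probability
tending to one and stationary points $v_j^*$ with
\[
\max_j\|v_j^*-Dz_j\|\le0.1\sqrt{n^*}\ \text{ on }\Omega^*,\qquad
\EE\Big\{1_{\Omega^*}\Big\|\sum_j(v_j^*-Dz_j)\Big\|^2\Big\}=O(d^2).
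\]
On $\Omega\cap\Omega^*$ both sample covariance matrices are within $0.1$ of $I$. So for
large $n$, $\|v\|^2\le3\|Dv\|^2$ for all $v\in V$. The preimage of $v_j^*$ in $V$ is
then within $0.13\sqrt n$ of $z_{c,j}$, so it is the point $\tilde v_j$ of Step 3.

Put $\bar b=1_d'b/d$. The vector $\hat Zb+\bar b\hat z_0$ lies in $M^*$, and
\[
\hat Zb+\bar b\hat z_0-Z_cb=E(b-\bar b1_d)+\bar b\sum_j(\tilde v_j-z_{c,j}).
\]
The first term is controlled by \eqref{dir}. Since $\bar b^2\le s\|b\|^2/d^2$, the
second has mean square $O(s)=o(p)$ on $\Omega\cap\Omega^*$. This proves the claim.

\emph{Optimization.} Lemma \ref{select} gives
$\limsup R(\hat\mu)/(p\sigma^2)\le\nu\omega/(\nu\omega+1)$. The estimator does not
depend on our choice of $\psi$ and $\theta$, so we may take the infimum over them. The
first expression in \eqref{nu} has minimum $\tau(1+\tau)/(1+2\tau)$, at
$\theta=\tau/(1+2\tau)$. This minimum increases with $\tau$ and equals $1/(J-1/J)$ at
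$\tau=1/(J-1)$. The second expression equals $1/(2J-2)$ there. Lemma \ref{huber}
completes the proof, including the case $J=\infty$.
\end{proof}

\subsection{Proof of Proposition \ref{finite}}\label{pffinite}
\begin{proof}
Call an entry \emph{smooth} if it is drawn from the mixture component with Fisher
information at most $J_0$. Condition on $X_0$, on which entries are smooth, and on the
values of the other entries. We may assume that the conditional risk is finite.

For $j\in H$, let $\Pi_j$ project onto the vectors in $\col(X_0)$ that vanish at the
nonsmooth positions of column $j$. Let $\rho_j$ be the vector of scores $-f'/f$ of the
smooth entries of that column, with zeros elsewhere. Adding a multiple of $\Pi_je_i$ to
$z_j$ moves only smooth entries and does not change $\hat\mu$. So Lemma \ref{parts}
with $\phi\equiv1$ gives, conditionally,
\[
\EE\{(\mu_i-\hat\mu_i)\,e_i'\Pi_j(\rho_j-b_j\varepsilon/\sigma^2)\}=b_j(\Pi_j)_{ii}.
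\]
Put $\Lambda=\sum_{j\in H}b_j^2\Pi_j$ and
$U=\sum_{j\in H}b_j\Pi_j\rho_j-\Lambda\varepsilon/\sigma^2$. Then
$\EE\{(\mu-\hat\mu)'U\}=\tr\Lambda$. The scores and errors are independent with mean
zero, and $\|\Lambda\|\le\sigma^2\omega_H$. Hence
\[
\EE\|U\|^2\le J_0\tr\Lambda+\tr(\Lambda^2)/\sigma^2\le(J_0+\omega_H)\tr\Lambda .
\]
By the Cauchy--Schwarz inequality, the conditional risk is at least
$\tr\Lambda/(J_0+\omega_H)$. Finally, $\tr\Pi_j$ is at least $\rank(X_0)$ minus the
number of nonsmooth entries in column $j$, and that number has mean at most
$\alpha n$. Taking expectations gives the result.
\end{proof}

\subsection{Proof of Proposition \ref{factorial}}\label{pffactorial}
Fix a reference level for each factor. Every $f\in\mathcal P_k$ has a unique expansion
$f=\sum_{|T|\le k}f_T$, where $f_T$ depends only on $w_T$ and vanishes when any factor
in $T$ is at its reference level. Call $f$ \emph{Boolean} if it takes only the values
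$0$ and $1$. The second part of the next lemma follows the argument of Nisan and
Szegedy (1994).

\begin{lemma}\label{junta}
Every nonzero $f\in\mathcal P_k$ has $\PP\{f(w)\ne0\}\ge\pi_0^k$. Every Boolean
$f\in\mathcal P_k$ depends on at most $k\pi_0^{-k}/2$ factors.
\end{lemma}
\begin{proof}
Take a largest $T$ with $f_T\neq0$, and fix the factors outside $T$. The mixed
difference of $f$ over the factors in $T$, between $w_T$ and the reference levels,
equals $f_T(w_T)$. So $f$ is nonzero for at least one value of $w_T$. This proves the
first claim.

Let $w^{(j)}$ be $w$ with factor $j$ resampled. The Hoeffding decomposition gives
$\sum_j\EE\{f(w)-f(w^{(j)})\}^2\le2k\var f\le k/2$ for Boolean $f$. If $f$ depends on
factor $j$, then the $j$th term is at least $\pi_0^k$, by the first claim applied to
$m+1$ factors.
\end{proof}

\begin{lemma}\label{boolean}
Under the assumptions of Proposition \ref{factorial}, with probability at least
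$1-e^{-cn}$, every $f\in\mathcal P_k$ whose $n$ sample values lie in $\{0,1\}$ is
Boolean.
\end{lemma}
\begin{proof}
Call $f$ \emph{wide} if there are $r$ disjoint sets $T$ of size $k$ with $f_T\ne0$. The
constant $r$ is chosen below.

\emph{Anticoncentration.} We use a theorem of Razborov and Viola (2013), stated as
Theorem 1.3 in Meka et al.\ (2016). If a multilinear polynomial of degree $k$ in
independent uniform signs has $t$ disjoint monomials of degree $k$ with nonzero
coefficients, then it takes any given value with probability at most
$Ct^{-1/(k2^{k+1})}$.

Generate $w$ from two independent copies $w^+$ and $w^-$, choosing between them for
each factor with an independent sign. Given the copies, $f(w)$ is a multilinear
polynomial of degree at most $k$ in the signs. For $|T|=k$, the coefficient of the
monomial indexed by $T$ depends only on $(w_T^+,w_T^-)$. It equals $2^{-k}f_T(w_T^+)$
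when $w_T^-$ is at the reference levels. So if $f_T\neq0$, this coefficient is nonzero
with probability at least $\pi_0^{2k}$, independently for disjoint $T$. Consequently
every wide $f$ has $\PP\{f(w)\in\{0,1\}\}\le q_r$, where $q_r\to0$ as $r\to\infty$ and
$q_r$ does not depend on $m$.

\emph{Wide functions.} Fix $y\in\{0,1\}^n$. Let $L_i$ be the affine space of functions
in $\mathcal P_k$ that agree with $y$ on the first $i$ subjects. Call step $i$
\emph{idle} if $L_{i-1}$ contains a wide function and $L_i=L_{i-1}$. Given the earlier
subjects, this has probability at most $q_r$. If $L_n$ contains a wide function, then
every step that is not idle lowers the dimension, so at least $n-p$ steps are idle. A
union bound over $y$ and over the set of idle steps shows that some wide function has
all its sample values in $\{0,1\}$ with probability at most $4^nq_r^{(1-\kappa)n}$. Fix
$r$ so that this is at most $e^{-n}$.

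\emph{Other functions.} If $f$ is not wide, then the union of a maximal disjoint
family is a set of fewer than $kr$ factors that meets every $T$ of size $k$ with
$f_T\ne0$. So $f$ lies in one of at most $m^{kr}$ fixed subspaces, each containing the
constants and having dimension at most $D=Cm^{k-1}$. Since $n\ge p\ge\binom mk$, we
have $D/n\to0$ as $m\to\infty$.

The zero sets of a function space of dimension at most $D$ have VC dimension at most
$D$. By Sauer's lemma, the sets $\{f\notin\{0,1\}\}$, for $f$ not wide, therefore have
at most $\Pi=m^{kr}(2en/D)^{2D}=e^{o(n)}$ traces on any $2n$ points. If $f$ is not
Boolean, its set has probability at least $\epsilon=\pi_0^{2k}$, by Lemma \ref{junta}
applied to $f^2-f\in\mathcal P_{2k}$. For $n\ge8/\epsilon$, the probability that the
sample misses some set in the class with probability at least $\epsilon$ is at most
$2\Pi\,2^{-\epsilon n/2}$ (Blumer et al., 1989). This is exponentially small.
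\end{proof}

\begin{proof}[Proof of Proposition \ref{factorial}]
Each factor has at most $1/\pi_0$ levels, so Lemma \ref{junta} shows that
$\mathcal P_k$ contains at most $p^C$ Boolean functions. The bound on $|\mathcal B|$
then follows from Lemma \ref{boolean}.

Suppose that $|\mathcal B|\le p^C$. The vector $\mu$ lies in a submodel $M^*$ spanned by
$1_n$ and at most $s\pi_0^{-k}$ cell indicators, so $\ell^*=\ell(M^*)\le Cs\log p$.
Write $\hat\mu=\hat\mu_{\rm cat}$. Comparing $\hat M$ with $M^*$ gives
$\|\hat\mu-\mu\|^2\le2\varepsilon'(\hat\mu-\mu)+24\hat\sigma^2\{\ell^*-\ell(\hat M)\}$.
Since $\hat\mu-\mu\in\hat M+M^*$,
\[
\tfrac12\|\hat\mu-\mu\|^2\le2\|P_{\hat M+M^*}\varepsilon\|^2
+24\hat\sigma^2\{\ell^*-\ell(\hat M)\}.
\]
Put $\Xi=\max_M\{\|P_{M+M^*}\varepsilon\|^2/\sigma^2-6\ell(M)-2\ell^*\}_+$. We have
$t_+\le4e^{t/4}$, $\EE\exp(\chi^2_j/4)=2^{j/2}$, and
$\dim(M+M^*)\le\ell(M)+\ell^*$. So $\EE(\Xi\mid X)\le4\sum_Me^{-\ell(M)}\le4$. When
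$\hat\sigma^2\ge\sigma^2/2$, the last display is at most
$2\sigma^2\Xi+(4\sigma^2+24\hat\sigma^2)\ell^*$, whose conditional mean is at most
$C\sigma^2s\log p$.

The event that $|\mathcal B|>p^C$ or $\hat\sigma^2<\sigma^2/2$ has exponentially small
probability, because $n-\rank X\ge(1-\kappa)n$. Comparison with the full model always
gives $\|\hat\mu-\mu\|^2\le2\|P_X\varepsilon\|^2+48p\hat\sigma^2$. By the
Cauchy--Schwarz inequality, this event contributes at most $C\sigma^2$ to the risk.
\end{proof}

\end{document}
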